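# Wireless Connectivity in the Plane With Unavailable Links: Doubly Logarithmic Approximation and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Connectivity Scheduling, we are given a graph of available wireless links and seek a spanning tree whose links fit into the fewest time slots. Halldórsson, Kortsarz, Mitra and Tonoyan gave an $O(\log n)$-approximation in the SINR model. We study the problem for $n$ nodes in the Euclidean plane, with an arbitrary link graph, pathloss exponent $\alpha>2$ and SINR threshold $\beta\ge1$.

We give a deterministic $O(\log\log\Lambda\cdot(\log\log\log\Lambda)^2)$-approximation, where $\Lambda$ is the ratio between the longest and the shortest available link. It holds for global power control and for the oblivious schemes $P_\tau$, in which a link of length $\ell$ uses power $\ell^{\tau\alpha}$, provided $2/\alpha<\tau<1$. This is an exponential improvement when $\Lambda$ is at most quasi-polynomial in $n$.

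We also prove that it is NP-hard to tell whether $O(1)$ slots suffice or $\Omega(\log\log n)$ are needed. This holds under power control, under every $P_\tau$ with $0\le\tau\le1$, and in the disk and protocol models. Except under power control, the hard instances have $\Lambda\le n$. Thus, for $P_\tau$ with $2/\alpha<\tau<1$, the best polynomial-time ratio in terms of $\Lambda$ is $(\log\log\Lambda)^{1+o(1)}$, unless P = NP.

## 1 Introduction

We consider how efficiently a set of wireless nodes can be connected when only some pairs of them can communicate. The task is to choose a spanning tree of available links and split it into few sets, each of which can transmit simultaneously.

When all pairs of nodes in the plane are available, one can simply take the minimum spanning tree. With power control, it can be scheduled in $O(\log^*\Lambda)$ slots [10]. In actual networks, many pairs cannot communicate although they are close. Halldórsson, Kortsarz, Mitra and Tonoyan [7] therefore made the link graph part of the input. They showed that the minimum spanning tree can then be a polynomial factor from optimal, and they gave a greedy $O(\log n)$-approximation.

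Their analysis uses the geometry only through one parameter, the inductive independence, and the logarithm comes from a set cover argument. Their hardness results concern interference that departs from the geometry. This leaves the motivating case open:

> *If interference follows the geometry but the link graph is arbitrary, how well can the shortest schedule be approximated?*

**Our Results:** All results are for the Euclidean plane, with fixed $\alpha>2$ and $\beta\ge1$.

For every fixed $\tau\in(2/\alpha,1)$, we find a tree and a schedule that is feasible under $P_\tau$. Its length is within a factor $O(\log\log\Lambda\cdot(\log\log\log\Lambda)^2)$ of the optimum, even when the optimum may use global power control (Theorem 2). The main observation is that all interference can be controlled by packing constraints in which each link appears only $O(\log\log\Lambda)$ times.

We then prove an NP-hard gap of $O(1)$ versus $\Omega(\log\log n)$, on instances with $\Lambda\le n$. It holds for every $P_\tau$ with $0\le\tau\le1$ and for range-based models (Theorem 3). For the oblivious schemes that it covers, our algorithm is therefore optimal up to the factor $O((\log\log\log\Lambda)^2)$, unless P = NP.

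Under power control, the problem is as hard to approximate as discrete machine minimization, and the same gap in terms of $n$ is NP-hard (Theorem 4). Here $\Lambda$ may be exponential, so the lower bound in terms of $\Lambda$ is only $\Omega(\log\log\log\Lambda)$. This does not match our algorithm, but it separates arbitrary link graphs from complete ones, where the ratio is $O(\log^*\Lambda)$.

**Definitions:** The input is a connected *link graph* $\mathcal L=(V,L)$ on $n$ distinct rational points in the plane. Link $e$ has length $\ell_e$, and $\Lambda=\max_{e,f\in L}\ell_e/\ell_f$. The distance $d(e,f)$ is the least distance between an endpoint of $e$ and an endpoint of $f$. Logarithms are binary, and are taken to be at least 1 in asymptotic bounds.

An oriented link $e$ has a sender $s_e$ and a receiver $r_e$. Given positive powers $P_e$, the interference of $f$ on $e$ is
$$W(f,e)=\frac{P_f}{P_e}\left(\frac{\ell_e}{d(s_f,r_e)}\right)^{\alpha}.$$
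A set $S$ is *feasible* if $\sum_{f\in S\setminus\{e\}}W(f,e)\le1/\beta$ for every $e\in S$. Under the *oblivious scheme* $P_\tau$, the powers are $P_e=\ell_e^{\tau\alpha}$. The values $\tau=0,\frac12,1$ give uniform, mean and linear power. Under *power control*, the powers are chosen freely. We omit ambient noise, since our schedules have slack and powers can be scaled up.

In a *range model*, a set is feasible if no two of its links conflict. For some constants $0<c_1\le c_2$, links $e,f$ conflict if $d(e,f)\le c_1\max(\ell_e,\ell_f)$, and do not conflict if $d(e,f)>c_2\max(\ell_e,\ell_f)$. This includes the disk and protocol models.

The problem is as follows:

> Connectivity Scheduling: find a spanning tree of $\mathcal L$, an orientation of its links, and a partition of them into the fewest feasible sets, called *slots*.

Our lower bounds allow any orientation, and the schedules we construct work for every orientation. The results thus also apply when links must point towards a sink or be scheduled in both directions. Hidden constants depend only on the model.

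**Related Work:** Moscibroda and Wattenhofer [15] introduced SINR connectivity for complete link graphs. The minimum spanning tree needs $O(\log n)$ [8] and $O(\log^*\Lambda)$ [10] slots with power control, and $O(\log\log\Lambda)$ slots with a suitable oblivious scheme [10]. For arbitrary link graphs, the best earlier ratio we know of is the $O(\log n)$ of [7], which holds in all metrics.

For a *given* set of links, Halldórsson and Tonoyan [9] obtained an $O(\log\log\Lambda)$-approximate schedule by coloring a conflict graph. We use their conflict graph. Our task is to choose the links.

Consider rounding a fractional spanning tree when each edge lies in at most $\Delta$ packing constraints. Király, Lau and Singh [13] obtain additive error $\Delta-1$, while the sharper bounds of [3, 4] for large $\Delta$ depend on the instance size. For independent choices in place of a tree, the local lemma gives a loss logarithmic in $\Delta$ [14]. We need a polylogarithmic loss for trees, and include a proof. It builds on Haxell's alternating trees [11], the batched updates of Annamalai, Kalaitzis and Svensson [2], and their matroid version by Davies, Rothvoss and Zhang [6]. Related existence theorems appear in [1].

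Chuzhoy and Naor [5] proved $\Omega(\log\log n)$-hardness for discrete machine minimization, assuming $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{O(\log\log\log n)})$. Lemma 7 is a version of their theorem and uses their idea of layering a two-prover system. We prove it in full because our embedding needs explicit bounds on depth and size.

**Outline of the paper:** Sec. 2 reduces interference to a sparse system of constraints. Sec. 3 rounds a fractional solution to that system and derives the approximation. Sec. 4 proves the hardness results, and Sec. 5 lists open problems. Proofs of known auxiliary facts are in the appendices.

## 2 Few Constraints Suffice

We start with one necessary and one sufficient condition for feasibility. Both are known in similar forms [8, 9], and are proved in Appendix A.

**Lemma 1.** *Let $S$ be feasible under some powers, and let $Q$ be a square of side $r$. At most $2(1+3^\alpha)$ links of $S$ have length at least $r$ and an endpoint in $Q$.*

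Fix $\tau\in(2/\alpha,1)$. Since $\tau\alpha>2$, we can fix a rational $\delta\in(\tau,1)$ with $\tau\alpha>(1-\delta)\alpha+2\delta$. Given a constant $\gamma\ge1$, call distinct links $e,f$ with $\ell_e\ge\ell_f$ *close* if
$$d(e,f)\le\gamma\,\ell_e^{\delta}\ell_f^{1-\delta}.$$

**Lemma 2.** *If $\gamma$ is a large enough constant, every set without a close pair is feasible under $P_\tau$, in every orientation.*

It therefore suffices to find a tree in which each link is close to few longer links. We could impose one constraint per link, but a long link might then appear in polynomially many constraints. We instead use coarser constraints, each shared by many short links.

Scale by a power of two so that the shortest link has length in $[1,2)$. The *level* of $e$ is $\lambda_e=\lfloor\log\ell_e\rfloor\le\log\Lambda+1$. Let $J=1+\lfloor\log(\log\Lambda+1)\rfloor$. For each $j\in\{0,\dots,J-1\}$, each multiple $b$ of $2^j$, and each half-open square $Q$ of the grid of side $2^b$, define the *group*
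$$C(j,b,Q)=\{e\in L:\ b\le\lambda_e<b+2^j,\ e\text{ has an endpoint in }Q\}.$$
We keep only the nonempty groups.

**Lemma 3.**

*(a) Each link lies in at most $2J$ groups.*

*(b) A set that is feasible under any powers has $O(1)$ links in each group.*

*(c) For each $f\in L$, the links that are close to $f$ and at least as long as $f$ are covered by $O(J)$ groups.*

*Proof.* Given a link and $j$, the value $b$ is determined and there are at most two choices of $Q$. This gives (a). All links of $C(j,b,Q)$ have length at least $2^b$, so Lemma 1 gives (b).

For (c), let $e$ be such a link and let $u=\lambda_e-\lambda_f\ge0$. Let $j$ be the largest integer with $2^j\le\max(1,(1-\delta)u)$, so that $0\le j<J$. Let $b$ be the largest multiple of $2^j$ not exceeding $\lambda_e$. Then $\lambda_e-b\le2^j-1\le(1-\delta)u$, and hence
$$d(e,f)\le2\gamma\cdot2^{\lambda_e-(1-\delta)u}\le2\gamma\cdot2^b.$$
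Thus $e\in C(j,b,Q)$ for a square $Q$ within distance $2\gamma2^b$ of an endpoint of $f$. For fixed $b$, there are $O(1)$ such squares.

The maximality of $j$ gives $u<2^{j+1}/(1-\delta)$. So $b$ is a multiple of $2^j$ between $\lambda_f-2^j$ and $\lambda_f+2^{j+1}/(1-\delta)$. This leaves $O(1)$ values of $b$ for each $j$. ∎

## 3 Rounding Algorithm

We now round a fractional spanning tree while roughly preserving its weight in each group. We write $x(C)=\sum_{e\in C}x_e$.

**Theorem 1.** *Let $x$ be a rational point in the spanning tree polytope of $\mathcal L$. Let $\mathcal F$ be a family of link sets, with each link in at most $\Delta\ge2$ of them. In deterministic polynomial time, one can find a spanning tree $T$ with*
$$|T\cap C|=O(\log^2\Delta)\cdot(1+x(C))\qquad\text{for all }C\in\mathcal F.$$

Split each $C$ into pieces of weight at most 1, merging pieces until any two have total weight above 1. This gives at most $2x(C)+1$ pieces and does not increase $\Delta$. We may thus assume that $x(C)\le1$ for all $C$, and aim for $|T\cap C|=O(\log^2\Delta)$.

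**Seats:** Let
$$p=\lceil\log\Delta\rceil+16,\qquad M=640p,\qquad\theta=1+1/M.$$
Each set $C$ has *seats* $0,1,2,\dots$, and seat $m$ has *price* $\theta^m$. A link is *seated* if it holds one seat in each set containing it, at total price at most $4\Delta$. Seats are never shared.

Since $\theta^M\ge2$, only seats $m\le M\log(4\Delta)\le M(p-14)$ can be held. Hence at most $Mp-8p$ seats of a set are held at any time. It suffices to find a spanning tree whose links are all seated.

The algorithm maintains a spanning tree $I$, in which each link is either seated or holds no seats. Every inserted link is treated as a new parallel copy, so a removed link never returns.

**Candidates:** Let $G\subseteq I$ be a set of $h\ge1$ links that we want to replace. A *batch* is a set of links that forms a forest on the $h+1$ components of $I\setminus G$.

**Lemma 4.** *In polynomial time, one can find $p$ batches whose multiset union $X$ satisfies $ph/4\le|X|\le ph$ and has at most $8p$ members in each $C\in\mathcal F$.*

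*Proof.* We build the batches one link at a time, giving each $\lceil h/2\rceil$ links. Let $b_C$ count the links chosen so far in $C$, over all batches, and let $\Phi=\sum_C(2^{b_C}-1)$.

Suppose the current batch has $i<h/2$ links. Together with $I\setminus G$, it leaves $h+1-i$ components. The links between these components have $x$-weight at least $h-i>h/2$. Since $x(C)\le1$,
$$\sum_e x_e\sum_{C\ni e}(2^{b_C}-1)\le\Phi.$$
So one of those links has $\sum_{C\ni e}(2^{b_C}-1)\le2\Phi/h$. We add it to the batch, which increases $\Phi$ by at most $\Delta+2\Phi/h$.

There are $m=p\lceil h/2\rceil\le ph$ steps. At the end,
$$\Phi\le m\Delta(1+2/h)^m\le m\Delta\,2^{3p}\le m\,2^{4p-16}.$$
Discard every chosen link that lies in a set with $b_C>8p$. Such a set has $b_C\le2^{-4p}(2^{b_C}-1)$, so at most $2^{-4p}\Phi\le m/2$ links are discarded. At least $m/2\ge ph/4$ remain. ∎

**Replacement:** The procedure Replace receives a set $G\subseteq I$ and a seat number $lo_C$ for each $C$. Seats below $lo_C$ are reserved by outer calls and may not be handed out. The procedure picks candidates and reserves for them a *window* of seats $[lo_C,hi_C)$ in each set. It then recursively replaces most of the links sitting in these windows.

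Let $b_C$ be the number of candidates in $C$. The window of $C$ is *short* if it has fewer than $b_C$ vacant seats. At all times, $Y$ denotes the set of links of $I$ that hold a seat in a window of the call.

**Algorithm 1:** Replace$(G,lo)$, where $h=|G|$.

```
1  choose candidates X by Lemma 4;  hi ← lo
2  while some window is short do
3      increase hi_C by one for every short window
4      while |Y| > ph do
5          Replace(Y ∪ (G ∩ I), hi)
6      for each C, decrease hi_C while its window has
           more than b_C vacant seats
7  offer each candidate its own vacant window seat in each set
       containing it; call it cheap if the total price is ≤ 4Δ
8  for each cheap e in the batch with the most cheap candidates do
9      if e joins two components of I \ G then
           insert e, with the seats offered to it
```

Inserting $e$ closes a cycle that meets $G$. Among the active calls whose sets meet this cycle, take the *outermost* one. Remove from $I$ a link of the cycle that belongs to its set, and vacate that link's seats. Thus $I$ remains a spanning tree.

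**Lemma 5.** *While a call with set $G$ is active, the components of $I\setminus G$ change only by merging.*

*Proof.* By line 5, every link of an outer call's set that is still in $I$ belongs to the sets of all active inner calls. Consider an insertion of a link $e$. If its cycle meets $G$, then the removed link belongs to $G$, so $I\setminus G$ only gains $e$. Otherwise, the cycle lies within $(I\setminus G)\cup\{e\}$, and the exchange leaves the components unchanged. ∎

For a vector $m$ of seat numbers, let $\Psi(m)=\sum_C(\theta^{m_C}-1)$.

**Lemma 6.** *Suppose that $\Psi(lo)\le\Delta h/128$. Then Replace$(G,lo)$ terminates, hands out no seat below $lo$, and removes at least $h/8$ links of $G$ from $I$. It generates at most $(n/h)^6$ calls, counting itself.*

*Proof.* Recursive calls have sets of size greater than $ph$, so we use downward induction on $h$. A *round* is one iteration of lines 2–6.

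We first bound $\Psi(hi)$. At the start of a round, and at line 7, we have $|Y|\le ph$ and each window has at most $b_C$ vacant seats. Fix this set $Y$. Line 3 extends only short windows, so even after line 3, each window has at most $b_C$ seats not held by $Y$.

The seats in the window of $C$ have total price $M(\theta^{hi_C}-\theta^{lo_C})$. The seats held by $Y$ have total price at most $4\Delta ph$. Also, since $b_C\le8p$,
$$\sum_C b_C\theta^{hi_C}\le\Delta|X|+8p\,\Psi(hi).\tag{1}$$
Summing over the windows gives
$$M\bigl(\Psi(hi)-\Psi(lo)\bigr)\le5\Delta ph+8p\,\Psi(hi).$$
We have $M\Psi(lo)\le5\Delta ph$ and $M-8p\ge320p$. Hence, after line 3 and at line 7,
$$\Psi(hi)\le\Delta h/32.\tag{2}$$

By (2), every recursive call satisfies the hypothesis of the lemma, since its set has more than $4h$ links. It hands out no seat below $hi$. So vacant window seats stay vacant during the call, and no link joins $Y$. The call removes at least $|Y|/8$ links of $Y\cup(G\cap I)$, of which at most $h<|Y|/16$ lie outside $Y$. Thus each recursive call removes at least a $1/16$ fraction of $Y$.

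A window that ceases to be short never becomes short again. A window that is short at the start of round $i$ therefore has $i-1$ seats. Fewer than $8p$ of them are vacant and at most $Mp-8p$ are held, so there are at most $Mp$ rounds. The procedure thus reaches line 7, where it offers only seats in its own windows.

By (1) and (2), the offered seats cost at most $\Delta|X|+\Delta ph/4\le2\Delta|X|$ in total. At least half of the candidates are therefore cheap, and some batch has at least $h/8$ cheap candidates. By Lemma 5, each cheap candidate of the chosen batch ends with both endpoints in one component of $I\setminus G$. These candidates form a forest on the original components, so the number of components has dropped by at least $h/8$. That number equals $|G\cap I|+1$, so at least $h/8$ links of $G$ were removed.

It remains to count the calls. We may assume that there is a recursive call, so $n/h>p$. Within a round, the $i$-th recursive call from the end, for $i=0,1,\dots$, has a set of size at least $ph(16/15)^i$. The total number of calls is at most
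$$1+Mp\sum_{i\ge0}\Bigl(\frac n{ph}\Bigr)^6\Bigl(\frac{15}{16}\Bigr)^{6i}\le\Bigl(\frac nh\Bigr)^6\,\frac{1+10240p^2}{p^6}\le\Bigl(\frac nh\Bigr)^6,$$
because $p\ge16$. ∎

*Proof of Theorem 1.* Start with any spanning tree, with no seats assigned. While the set $G$ of unseated links is nonempty, call Replace$(G,0)$. Inserted links are always seated, so by Lemma 6 each such call reduces $|G|$.

There are polynomially many calls in total, each with at most $Mp$ rounds. Seat numbers are $O(Mp\log n)$, so all arithmetic has polynomial size. The final tree has at most $Mp=O(\log^2\Delta)$ links in each set. ∎

**Connectivity Scheduling Algorithm:** We solve a linear program for the groups, round it, and color the resulting tree greedily. Let $\chi^*$ be the optimal number of slots under power control.

**Theorem 2.** *Fix $\alpha>2$, $\beta\ge1$ and $\tau\in(2/\alpha,1)$. For any connected link graph on points in the plane, one can find in deterministic polynomial time a spanning tree and a partition of it into*
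$$O\bigl(\log\log\Lambda\cdot(\log\log\log\Lambda)^2\bigr)\cdot\chi^*$$
*slots, each feasible under $P_\tau$ in every orientation. This ratio thus holds both under $P_\tau$ and under power control.*

*Proof.* Find a point $x$ in the spanning tree polytope that minimizes the largest weight of a group. This takes polynomial time, since the polytope has a separation oracle and there are at most $2J|L|$ groups. By Lemma 3(b), an optimal tree has $O(\chi^*)$ links in each group. Hence $x(C)=O(\chi^*)$ for every group $C$.

By Lemma 3(a), Theorem 1 applies with $\Delta=2J$. It gives a tree $T$ with $O(\chi^*\log^2J)$ links in each group. By Lemma 3(c), each link of $T$ is close to $O(\chi^*J\log^2J)$ links of $T$ that are at least as long.

Process $T$ in order of non-increasing length, and put each link in the first slot containing no link close to it. This uses $O(\chi^*J\log^2J)$ slots, which are feasible by Lemma 2. Finally, $J=O(\log\log\Lambda)$, and the optimum under $P_\tau$ is at least $\chi^*$. ∎

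## 4 Hardness of Approximation

We first give a hard selection problem on forests, and then embed it in the plane. Given a set partitioned into nonempty *jobs*, a *selection* consists of one member of each job.

A Label Cover instance is a bipartite multigraph on sides $\mathcal X,\mathcal Y$. Each vertex $v$ has an alphabet $\Sigma_v$, and each edge $xy$ has a map $\pi_{xy}:\Sigma_x\to\Sigma_y$. A labeling $\sigma$ satisfies the edge if $\pi_{xy}(\sigma(x))=\sigma(y)$. The *value* is the largest fraction of edges satisfied by one labeling. We use the theorem of Moshkovitz and Raz [16] in the following form. Appendix B recalls how the degree bounds are obtained.

**Fact 1.** *For $2\le t\le\log\log N$, a 3SAT formula of size $N$ can be reduced in polynomial time to a Label Cover instance with degrees at most $D=\mathrm{poly}(t)$, equal degrees on $\mathcal X$, and alphabets of size at most $R=2^{\mathrm{poly}(t)}$. The value is 1 if the formula is satisfiable, and less than $t^{-3}$ otherwise.*

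**Lemma 7.** *For $2\le t\le\log\log N$, there is a bound $B=2^{2^{O(t)}}$ with the following property. From a 3SAT formula of size $N$, one can build in time $\mathrm{poly}(N,B)$ a rooted forest whose nodes are partitioned into jobs. Each tree has at most $t$ levels and at most $B$ nodes, and:*

*(a) if the formula is satisfiable, some selection is an antichain, that is, none of its nodes is an ancestor of another;*

*(b) otherwise, every selection contains $t$ nodes on one root-to-leaf path.*

*Proof.* Take the instance of Fact 1. Each forest node has an *owner* $x\in\mathcal X$ and a label in $\Sigma_x$. A child has the same owner as its parent. The *list* $A(u)$ is the set of labels on the path from the root to $u$, including both ends.

Level 1 has one job for each $x\in\mathcal X$, consisting of a root with owner $x$ for each label in $\Sigma_x$. Suppose that level $i<t$ has been built. An ordered pair $(u,v)$ of level-$i$ nodes, with owners $x,x'$, is *inconsistent* if there are edges $xy$ and $x'y$ with
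$$\pi_{xy}(A(u))\cap\pi_{x'y}(A(v))=\emptyset.$$
We allow $u=v$. For each inconsistent pair, create a job on level $i+1$. It consists of a new child of $u$ for each label in $\Sigma_x$, and a new child of $v$ for each label in $\Sigma_{x'}$.

Let $m_i$ be the largest number of level-$i$ nodes with one owner. Then $m_1\le R$ and $m_{i+1}\le2D^2Rm_i^2$. Each owner thus has at most $B=t(2D^2R^2)^{2^t}=2^{2^{O(t)}}$ nodes, which gives the size and time bounds.

For (a), let $\sigma$ satisfy all edges. On level 1, select for each $x$ the root labeled $\sigma(x)$. For an inconsistent pair $(u,v)$, we cannot have both $\sigma(x)\in A(u)$ and $\sigma(x')\in A(v)$, since these labels have the same projection to $y$. Say $\sigma(x)\notin A(u)$. From this pair's job, select the child of $u$ labeled $\sigma(x)$. Every selected node carries the label that $\sigma$ gives its owner, while none of its proper ancestors does. The selection is therefore an antichain.

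For (b), fix a selection. Call a node *full* if it and all its ancestors are selected. Let $\mathcal X_i$ be the set of owners of full level-$i$ nodes, so that $\mathcal X=\mathcal X_1\supseteq\mathcal X_2\supseteq\cdots$.

Fix $i<t$ and let $Z=\mathcal X_i\setminus\mathcal X_{i+1}$. For each $x\in Z$, choose a full level-$i$ node $u_x$ with owner $x$. No pair $(u_x,u_{x'})$ with $x,x'\in Z$ is inconsistent. Otherwise, the selected member of its job would be a full node on level $i+1$ with owner in $Z$.

Give each $x\in Z$ a uniformly random label from $A(u_x)$. For each $y$ adjacent to $Z$, fix an edge $x'y$ with $x'\in Z$, and independently give $y$ a uniformly random label from $\pi_{x'y}(A(u_{x'}))$. Lists have at most $t$ labels, so each edge incident with $Z$ is satisfied with probability at least $t^{-2}$. These edges are a $|Z|/|\mathcal X|$ fraction of all edges. Since the value is less than $t^{-3}$, we get $|Z|<|\mathcal X|/t$.

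This holds for every $i<t$, so $\mathcal X_t$ is nonempty. ∎

**The Comb:** We next show how a link graph can force a selection. Consider intervals partitioned into jobs $1,\dots,q$. Suppose their endpoints are distinct nonnegative even integers, the largest being $w$. Their *comb* has the following links.

- For $j=0,\dots,q$, *bus* $j$ is the path through $(1,2j+2),(3,2j+2),\dots,(w+1,2j+2)$.
- Each interval $[a,b]$ of job $j$ has two *wires*. One goes from $(a,0)$ to $(a,2)$ and then to $(a+1,2)$ on bus 0. The other goes up from $(b,0)$ to $(b,2j+2)$ in steps of 2, and then to $(b+1,2j+2)$ on bus $j$.
- Each interval $[a,b]$ has an *optional link* from $(a,0)$ to $(b,0)$.

The buses and wires form the *backbone*. Bus nodes have odd first coordinates and the other nodes have even ones, so crossings create no shared nodes. The comb has between $w$ and $O(qw)$ nodes.

The backbone is a forest with one component per bus. The only links leaving the component of bus $j\ge1$ are the optional links of job $j$, and they lead to the component of bus 0. Hence *every spanning tree contains a selection, and the backbone plus any selection is a spanning tree.*

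Every backbone link has the form $\{z,z+v\}$, with $z\in\mathbb Z^2$ and $v\in\{(1,0),(2,0),(0,2)\}$. For an integer $K_0\ge4$, divide the backbone into $3K_0^2$ *classes* according to $v$ and $z\bmod K_0$. Let $d_\infty$ denote link distance in the maximum norm. For each link $e$ in a class $S$,
$$\sum_{f\in S\setminus\{e\}}d_\infty(e,f)^{-\alpha}\le\sum_{i\ge1}8i\,(iK_0/2)^{-\alpha}=O(K_0^{-\alpha}).\tag{3}$$
Backbone links have length 1 or 2. So for a large constant $K_0$, each class is feasible under every $P_\tau$ with $0\le\tau\le1$, and in any fixed range model.

**Theorem 3.** *Fix a range model, or the SINR model with $\alpha>2$, $\beta\ge1$ and a scheme $P_\tau$ with $0\le\tau\le1$. There are constants $c_0,c>0$ such that it is NP-hard to distinguish instances in the plane that need at most $c_0$ slots from those that need at least $c\log\log n$. This holds even when $\Lambda\le n$.*

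*Proof.* Take the forest of Lemma 7. Let $K=K'B$, for a large even constant $K'$. Let $g\ge2$ be an integer constant, chosen so that $g\min(\tau,1-\tau)\ge1$ if $0<\tau<1$. Define
$$\ell_t=2,\qquad r_i=BK\ell_{i+1},\qquad\ell_i=(2r_i)^g\quad\text{for }i<t.$$

Each level-$i$ node $u$ receives a *territory*, which is an interval of length $K\ell_i$. Let $z_u$ be its midpoint. The territories of the roots are placed side by side, starting at 0. The territories of the children of $u$ are placed side by side, starting at $z_u$. They fit within $[z_u,z_u+r_i]$.

Represent $u$ by the interval $[z_u,z_u+\ell_i]$. The intervals of its proper descendants lie strictly between $z_u$ and $z_u+r_i$. All endpoints are distinct even integers. Our instance is the comb of these intervals.

We first show that the link $e$ of a level-$i$ node $u$ cannot share a slot with the link $f$ of a proper descendant. Note that $\ell_f\ge1$, and that $f$ lies strictly between the endpoints of $e$.

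- In a range model, $d(e,f)\le r_i\le\ell_e/K\le c_1\ell_e$.
- If $\tau=0$, then $W(f,e)=(\ell_e/d(s_f,r_e))^\alpha>1$.
- If $\tau=1$, then $W(e,f)=(\ell_e/d(s_e,r_f))^\alpha>1$.
- If $0<\tau<1$ and $(z_u,0)$ is the receiver of $e$, then $W(f,e)\ge(\ell_e^{1-\tau}/r_i)^\alpha\ge2^\alpha$. If it is the sender, then $W(e,f)\ge(\ell_e^{\tau}/r_i)^\alpha\ge2^\alpha$.

By Lemma 7(b), an unsatisfiable formula thus forces at least $t$ slots.

Next consider an antichain. The territories of its nodes have disjoint interiors, and each link $e$ is at distance at least $K\ell_e/4$ from both ends of its territory. Any two of its links therefore satisfy $d(e,f)\ge(K/4)\max(\ell_e,\ell_f)$. This gives feasibility in a range model.

Under $P_\tau$, we have $W(f,e)\le(\max(\ell_e,\ell_f)/d(e,f))^\alpha$. Links from trees that are $i\ge1$ positions apart are at distance at least $iK\ell_1/4$. The total interference on a link of the antichain is thus at most
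$$B\,(4/K)^\alpha\Bigl(1+2\sum_{i\ge1}i^{-\alpha}\Bigr)\le5B\,(4/K)^\alpha\le\frac1{2\beta}.$$
By Lemma 7(a), a satisfiable formula gives a schedule with $c_0=3K_0^2+1$ slots.

Finally, both $\log B$ and $\log\ell_1$ are $2^{O(t)}$. Choose $t=\lfloor c'\log\log N\rfloor$, with $c'>0$ small enough that $B,\ell_1\le N$. The reduction then takes polynomial time, and $t=\Omega(\log\log n)$. Also $\Lambda=\ell_1\le w\le n$. ∎

Theorems 2 and 3 together give the following.

**Corollary 1.** *Fix $\alpha>2$, $\beta\ge1$ and $\tau\in(2/\alpha,1)$. Connectivity Scheduling in the plane under $P_\tau$ has a polynomial-time $(\log\log\Lambda)^{1+o(1)}$-approximation. It has no polynomial-time $o(\log\log\Lambda)$-approximation unless P = NP.*

**Power Control:** With power control, a long link can share a slot with much shorter links near its endpoints, so we need a different embedding. We use the following consequence of Kesselheim's feasibility condition [12, Theorem 3].

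**Fact 2.** *There is a constant $\kappa=\kappa(\alpha,\beta)>0$ with the following property. Suppose that every $e\in S$ satisfies*
$$\sum_{f\in S\setminus\{e\}:\ \ell_f\le\ell_e}\bigl(\ell_f/d(e,f)\bigr)^\alpha\le\kappa.$$
*Then each orientation of $S$ is feasible under some powers.*

In *discrete machine minimization*, we are given intervals partitioned into jobs. We seek a selection of least *depth*, the largest number of selected intervals with a common point.

**Theorem 4.** *Fix $\alpha>2$ and $\beta\ge1$. Discrete machine minimization reduces in polynomial time to Connectivity Scheduling in the plane with power control. A selection of depth $k$ gives a solution with $k+O(1)$ slots, and a solution with $k$ slots gives a selection of depth $O(k)$. Moreover, under power control it is NP-hard to distinguish $O(1)$ slots from $\Omega(\log\log n)$ slots, on instances with $\Lambda\le2^{\mathrm{poly}(n)}$.*

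*Proof.* We may assume that the endpoints are distinct, since only the intersection pattern matters. Let there be $q$ jobs, let $H=2q+2$, and let $K_1$ be a large integer constant. Move the $i$-th endpoint from the left to position $iK_1H$, and form the comb. Then move its nodes by the map
$$\varphi(x,y)=\omega^x\cdot(H,y),\qquad\text{where }\omega=1+1/H.$$
The new coordinates have polynomially many bits, and $\Lambda\le2^{\mathrm{poly}(n)}$.

Consider nodes $z=(x,y)$ and $z'=(x',y')$ of the comb with $x\le x'$. The first coordinates of their images differ by $E=H(\omega^{x'}-\omega^x)\ge\omega^x(x'-x)$. The second coordinates differ by $\omega^x(y'-y)+(\omega^{x'}-\omega^x)y'$. The last term lies in $[0,E]$, since $0\le y'\le H$. It follows that
$$|\varphi(z)-\varphi(z')|\ge\tfrac12\,\omega^x\,\|z-z'\|_\infty.\tag{4}$$
In particular, the nodes remain distinct.

A backbone link whose smaller first coordinate is $x$ has an image of length at most $5\omega^x$. For two backbone links $e,f$ of one class, apply this bound and (4), using the smallest first coordinate among their four endpoints. We get
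$$\frac{\min(\ell_e,\ell_f)}{d(e,f)}\le\frac{10}{d_\infty(e,f)},$$
where the left side is measured after the map and the right side before it. By (3) and Fact 2, each backbone class is feasible when $K_0$ is a large constant.

Let $A=\omega^{K_1H}\ge2^{K_1}$. The interval from the $a$-th to the $b$-th endpoint becomes a link $e$ from $(HA^a,0)$ to $(HA^b,0)$, of length at least $HA^a$. An interval ending at an earlier endpoint $b'<a$ gives a shorter link $f$, with $\ell_f/d(e,f)\le2A^{b'-a}$. For pairwise disjoint intervals, the sum in Fact 2 is therefore at most $\sum_{i\ge1}(2A^{-i})^\alpha\le4/A\le\kappa$. A selection of depth $k$ splits into $k$ families of disjoint intervals, so it gives a tree with $k+3K_0^2$ slots.

Conversely, suppose that $m$ selected intervals have a common point. Let $a$ be the largest index of their left endpoints. Each of their links has an endpoint in $[0,HA^a]\times\{0\}$, and has length at least $H(A^{a+1}-A^a)\ge HA^a$. By Lemma 1, they need $\Omega(m)$ slots. So a tree scheduled in $k$ slots contains a selection of depth $O(k)$.

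For the last claim, take the forest of Lemma 7 with $t=\lfloor c'\log\log N\rfloor$, where $c'$ is small enough that $B\le N$. Represent each node by the interval between its entry and exit times in a depth-first search. Two intervals intersect exactly when one node is an ancestor of the other. The least depth is thus 1 for a satisfiable formula, and $t=\Omega(\log\log n)$ otherwise. ∎

## 5 Open Issues

Several gaps remain.

- *The last factor:* For $2/\alpha<\tau<1$, our bounds differ by $O((\log\log\log\Lambda)^2)$. Is $\Theta(\log\log\Lambda)$ the exact threshold?
- *Power control:* In terms of $\Lambda$, we place the ratio between $\Omega(\log\log\log\Lambda)$ and $(\log\log\Lambda)^{1+o(1)}$.
- *Other models:* Theorem 2 does not cover $\tau\le2/\alpha$, linear power, range models or general metrics. In particular, it covers mean power only when $\alpha>4$.

## A SINR Facts

*Proof of Lemma 1.* Consider $m$ links of $S$, of length at least $r$, that all have their senders in $Q$ or all have their receivers in $Q$. For any two of them, the triangle inequality gives $d(s_e,r_f)\,d(s_f,r_e)\le9\ell_e\ell_f$. The powers cancel in the product $W(e,f)W(f,e)$, which is therefore at least $9^{-\alpha}$. Hence $W(e,f)+W(f,e)\ge2\cdot3^{-\alpha}$.

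Summing over the pairs and using feasibility, we get $m(m-1)3^{-\alpha}\le m/\beta\le m$. So $m\le1+3^\alpha$, and adding the two cases proves the lemma. ∎

*Proof of Lemma 2.* Let $S$ have no close pair, and fix $e\in S$. Closeness and $W$ are invariant under scaling, so assume $\ell_e=1$. For $i\in\mathbb Z$, let $S_i$ be the set of links in $S\setminus\{e\}$ with length in $[2^i,2^{i+1})$.

The senders of $S_i$ are pairwise at least $\rho_i=\gamma2^i$ apart. Their distance from $r_e$ is at least $R_i$, where $R_i=\gamma2^{\delta i}$ for $i\ge0$, and $R_i=\gamma2^{(1-\delta)i}$ for $i<0$. By an area bound, $O(4^m(1+R_i^2/\rho_i^2))$ of them lie within distance $2^{m+1}R_i$ of $r_e$. Summing over $m\ge0$ and using $\alpha>2$,
$$\sum_{f\in S_i}W(f,e)=O\Bigl(2^{i\tau\alpha}R_i^{-\alpha}\bigl(1+R_i^2/\rho_i^2\bigr)\Bigr).$$
This is $O(\gamma^{-\alpha}2^{-i(\delta-\tau)\alpha})$ for $i\ge0$, and $O(\gamma^{-\alpha}2^{i(\tau\alpha-(1-\delta)\alpha-2\delta)})$ for $i<0$. By the choice of $\delta$, both series converge geometrically. The total is $O(\gamma^{-\alpha})$, which is at most $1/(2\beta)$ for large $\gamma$. ∎

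## B Label Cover With Small Degrees

For any $\epsilon=\epsilon(N)>0$, Moshkovitz and Raz [16] reduce 3SAT of size $N$ to Label Cover on a graph of size $N^{1+o(1)}\mathrm{poly}(1/\epsilon)$, with alphabets of size at most $2^{\mathrm{poly}(1/\epsilon)}$. The value is 1 for satisfiable formulas and at most $\epsilon$ otherwise. We take $\epsilon=t^{-3}/4$, for which the reduction runs in polynomial time, and apply two standard transformations. Both preserve value 1.

*Reducing the right degree.* For a vertex $y\in\mathcal Y$ with edges numbered $1,\dots,m$, take a $d$-regular multigraph on $\{1,\dots,m\}$ with normalized second singular value at most $\epsilon$. Powers of constant-degree expanders give such graphs, with one value $d=\mathrm{poly}(1/\epsilon)$ for all $m$. Replace $y$ by $m$ copies. Replace edge $i$ by $d$ edges, with the same left end and the same map, going to the copies adjacent to $i$. Right degrees become $d$, and left degrees are multiplied by $d$.

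Fix a labeling. Let $\mu_b$ be the fraction of the original edges at $y$ whose left label projects to $b$, and let $\nu_b$ be the fraction of copies labeled $b$. By the expander mixing lemma, the satisfied fraction of the new edges at these copies is at most
$$\sum_b\bigl(\mu_b\nu_b+\epsilon\sqrt{\mu_b\nu_b}\bigr)\le\max_b\mu_b+\epsilon.$$
So the value grows by at most $\epsilon$.

*Exchanging the sides.* Once right degrees equal $d$, let a new label of $y$ be a tuple that gives a left label for each of its $d$ edges, all with the same projection. Each edge now maps the tuple to its own coordinate, which must agree with the label of the former left end. Replacing each tuple by its common projection shows that the value does not increase. We may assume that no new alphabet is empty, since otherwise the formula is evidently unsatisfiable.

We reduce the right degree, exchange the sides, and reduce the right degree again. All left degrees are then $d^2$ and all right degrees are $d$. The alphabets have size $2^{\mathrm{poly}(t)}$, and an unsatisfiable formula gives value at most $3\epsilon<t^{-3}$. This proves Fact 1.
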